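\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\Lml}{\mathcal{L}^{\mathrm{ML}}}
\newcommand{\Lres}{\mathcal{L}^{\mathrm{ML}}_R}
\newcommand{\Lcan}{\mathcal{L}^{\mathrm{C}}}
\newcommand{\ph}{\hat\phi}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Likelihood Maximization Vertex Nomination with Nuisance Blocks:
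When Restricted Focus Beats the Full Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex nomination asks for one block of a stochastic block model, but the
maximum likelihood (ML) nomination scheme estimates all of them. In this paper,
we ask whether the scheme still works when the uninteresting blocks are hard to
tell apart from one another. If the seeds separate the block of interest from
each other block, we prove that the restricted-focus scheme, which discards all
edges between nonseeds, lists every interesting vertex first. The full ML
scheme can fail completely, even when it is given the true parameters and is
solved exactly: in a model with four blocks, it lists every interesting vertex
last. No fixed proportion of seeds prevents failure, and we find the sharp
asymptotic boundary. In dense models with $K$ blocks, the full scheme is
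consistent whenever the ratio of nonseeds to seeds is below $\sin(\pi/K)$, and
its average precision can tend to zero once that ratio exceeds $(\pi+o(1))/K$,
where $o(1)$ refers to $K\to\infty$.
\end{abstract}

\section{Introduction and Background}

A network may have many communities of which only one matters to the analyst.
In \emph{vertex nomination}, the memberships of some seed vertices are known,
and the other vertices must be ranked so that members of that community come
first \citep{Coppersmith,Fishkind}. The remaining communities are a nuisance.
They belong in the model, but nobody needs to know which is which.

\citet{LLFP} study two likelihood-based schemes for this task. The first,
$\Lml$, due to \citet{Fishkind}, maximizes the likelihood over all block
assignments, which is a seeded graph matching problem. The second, the
restricted-focus scheme $\Lres$, drops the edges between nonseeds and so needs
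only a linear assignment. They prove both consistent under hypotheses that keep
\emph{every} pair of blocks well separated. The restricted scheme is offered as
a way to save computation at some cost in precision. Their experiments mostly
bear this out, apart from one with estimated parameters in which $\Lres$ wins
for reasons they leave open.

We ask whether the nuisance blocks need to be separated at all. More
specifically, if the seeds suffice to identify the block of interest, can the
edges between nonseeds do any harm?

We show that $\Lres$ needs no separation among the nuisance blocks
(Theorem~\ref{thm:res}). The same is true of $\Lml$ with $K$ blocks if the
ratio of nonseeds to seeds is below $\sin(\pi/K)$ (Theorem~\ref{thm:safe}).
With fewer seeds, the two schemes can place the block of interest at opposite
ends of the list (Theorem~\ref{thm:last}), and the ratio $\sin(\pi/K)$ is
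asymptotically best possible (Theorem~\ref{thm:sharp}). For example, there is a
correctly specified model in which $99\%$ of the vertices are seeds, $\Lres$ is
perfect, and the average precision of $\Lml$ tends to zero.
Section~\ref{sec:schemes} recalls the schemes, Sections~\ref{sec:pos}
and~\ref{sec:neg} state the results, and Section~\ref{sec:disc} lists open
questions. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:}
Events indexed by $n$ hold \emph{a.a.a.s.}\ if, with probability one, only
finitely many of them fail. We write $[K]=\{1,\dots,K\}$,
$\logit x=\log(x/(1-x))$, and $|x|$ for the Euclidean norm of a vector.
Positive constants $c,C$ do not depend on $n$ and may change from line to line,
and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Background}

In the stochastic block model, a function $b:V\to[K]$ divides $V=[n]$ into
blocks $V_k$ of sizes $n_k$. The adjacency matrix $A$ is symmetric, and its
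entries above the diagonal are independent Bernoulli variables with means
$\Lambda_{b(i),b(j)}$, where $\Lambda$ is a symmetric $K\times K$ matrix. The
seed set $S$ is a uniformly random set of $m$ vertices, independent of $A$. Put
$U=V\setminus S$, $S_k=S\cap V_k$ and $U_k=U\cap V_k$, with sizes $\fu$, $m_k$
and $\fu_k$. We know $\Lambda$ and the $n_k$, and we observe $A$ and the values
of $b$ on $S$. Block $1$ is the block of interest.

A nomination scheme produces a bijection $\mathcal L:U\to[\fu]$, whose
\emph{average precision} is
\[
\AP(\mathcal L)=\frac1{\fu_1}\sum_{t=1}^{\fu_1}
\frac{|\{i\in U_1:\mathcal L(i)\le t\}|}{t}.
\]
If the first $\fu_1$ entries include at most $x\fu_1$ vertices of $U_1$, where
$x\le1$, then $\AP\le x(1+\log(1/x))$. If they include at most $x\fu_1$ other
vertices, the same bound holds for $1-\AP$. The canonical scheme $\Lcan$, which
ranks by posterior probability, maximizes $\e\AP$ \citep{Fishkind,Yoder}.
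Following \citet{LLFP}, we call $\mathcal L$ \emph{consistent} if
$\e\AP(\Lcan)-\e\AP(\mathcal L)\to0$.

We measure the separation between two blocks by
\[
d(k,k')^2=\sum_{\ell=1}^K n_\ell\,(\Lambda_{k,\ell}-\Lambda_{k',\ell})^2 .
\]

\begin{definition}\label{def:adm}
A sequence of models, in which $\Lambda$, the $n_k$ and $m$ may depend on $n$,
is \emph{admissible} if
\begin{itemize}
\item[i.] $K\ge2$ is fixed, and all entries of $\Lambda$ lie in $[c_0,1-c_0]$
for a fixed $c_0>0$;
\item[ii.] for each $k$, $n_k\fu/n=\omega(\sqrt n)$ and $n_km/n=\omega(\log n)$;
\item[iii.] $\Delta^2:=(m/n)\min_{k\ne1}d(1,k)^2=\omega(\log n)$.
\end{itemize}
\end{definition}

Condition ii is the size hypothesis of \citet[Theorems 6 and 8]{LLFP}, stated
for expected counts. Their remaining hypotheses force
$|\Lambda_{k,k}-\Lambda_{k,\ell}|$ to be bounded away from zero for all
$k\ne\ell$. Condition iii says nothing about $d(k,k')$ when $k,k'\ne1$.

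The closest earlier results suggest that nuisance blocks are harmless. For
blocks of linear size and logarithmic degrees, \citet{AbbeSandon} show that a
block can be extracted exactly if and only if its Chernoff--Hellinger
divergence from each other block is at least one. For planted partitions,
\citet{Ailon} and \citet{ZurekChen} show that convex relaxations recover the
large clusters in the presence of small, unrecoverable ones. \citet{HWX} obtain
sharp recovery guarantees for maximum likelihood with one hidden community in a
homogeneous background. None of these treats the likelihood maximizer under
arbitrary nuisance structure.

In the other direction, it is classical that maximizing over many incidental
parameters can bias the estimate of a structural parameter
\citep{NeymanScott}, in particular when the incidental parameters are class
labels \citep{BryantWilliamson}. Treating fitted classes as true ones likewise
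distorts their association with other variables \citep{BCH}. Our examples build
on these effects, although here every structural parameter is known. The angle
$\pi/K$ also has a classical source: a planar rotation is cyclically monotone
on cycles of length $L$ exactly when its angle is at most $\pi/L$ in absolute
value \citep{Asplund,Bartz}. We show that this geometry governs the likelihood
maximizer, and that errors among nuisance blocks can produce an almost exact
rotation.

\section{Graph Matching and the Two Nomination Schemes}\label{sec:schemes}

Call $\phi:V\to[K]$ \emph{feasible} if it agrees with $b$ on $S$ and
$|\phi^{-1}(k)|=n_k$ for all $k$. Put $B_{k,\ell}=\logit\Lambda_{k,\ell}$ and
$\bar A_{i,j}=A_{i,j}-\frac12$. Because the block sizes are fixed, the
log-likelihood of a feasible $\phi$ equals
\[
F(\phi)=\sum_{\{i,j\}\in\binom V2}\bar A_{i,j}B_{\phi(i),\phi(j)}
\]
up to a term that does not depend on $\phi$. Maximizing $F$ is the problem of
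matching $A$, with seeds $S$, to a weighted graph of log-odds.

\subsection{The $\Lml$ Vertex Nomination Scheme}

Let $\ph$ be a feasible maximizer of $F$. As in the proofs of \citet{LLFP}, the
maximization is exact. Ties are broken by taking the first maximizer in a
uniformly random ordering of the feasible assignments, drawn independently of
$A$. Let $\ph_{i\leftrightarrow j}$ be $\ph$ with the labels of $i$ and $j$
exchanged. The list begins with the nonseeds that have $\ph(i)=1$, in
increasing order of $\eta(i)$, and continues with the others in decreasing
order of $\xi(i)$, where
\[
\log\eta(i)=\sum_{\substack{j\in U\\ \ph(j)\ne1}}
\frac{F(\ph_{i\leftrightarrow j})-F(\ph)}{\fu-\fu_1},
\qquad
\log\xi(i)=\sum_{\substack{j\in U\\ \ph(j)=1}}
\frac{F(\ph_{i\leftrightarrow j})-F(\ph)}{\fu_1}.
\]

\subsection{The $\Lres$ Vertex Nomination Scheme}

The restricted-focus scheme is defined in the same way, with $F$ replaced by
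\[
F_R(\phi)=\sum_{i\in U}\sum_{j\in S}\bar A_{i,j}B_{\phi(i),b(j)} .
\]
For either scheme, $\AP=1$ exactly when the maximizer gives label $1$ to all of
$U_1$.

\begin{remark}\label{rem:map}
Under the uniform prior on feasible assignments, $\ph$ maximizes the
probability of getting every label right. By symmetry, neither scheme's
probability of doing so depends on which feasible assignment is true. So if
$\Lres$ recovers \emph{all} blocks with probability tending to one, then so
does $\Lml$. This argument gives nothing when only the block of interest is
recoverable.
\end{remark}

\section{Consistency of $\Lml$ and $\Lres$ with Nuisance Blocks}\label{sec:pos}

The restricted scheme needs no further assumptions.

\begin{theorem}\label{thm:res}
For every admissible sequence of models, $\AP(\Lres)=1$ a.a.a.s.
\end{theorem}

In an admissible sequence, therefore, a scheme is consistent if and only if its
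expected average precision tends to one. Our main positive result concerns the
full scheme.

\begin{theorem}\label{thm:safe}
Consider an admissible sequence of models with $K$ blocks such that
\[
\limsup_{n\to\infty}\frac{\fu}{m}<\sin\frac{\pi}{K}.
\]
Then $\AP(\Lml)=1$ a.a.a.s., and $\Lml$ is consistent.
\end{theorem}

\begin{remark}
The usual proof of such a statement shows that every assignment that errs on
block $1$ is less likely than $b$. That is not available here, because
$F(\ph)$ can exceed $F(b)$ by order $n$ through overfitting of the nuisance
labels. We prove instead that $\ph$ is an approximate local maximum of the
\emph{expected} log-likelihood under cyclic exchanges of labels
(Lemma~\ref{lem:cyclic}). Undoing a cycle of $L$ errors gains expected
log-likelihood from the seeds. It may lose some from the mislabeled nonseeds,
but on average each nonseed costs at most $(1+o(1))/\sin(\pi/L)$ times what
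each seed gains. Cycles also drive the proofs of \citet[Proposition 12]{LLFP},
where they are used for the comparison with $b$.
\end{remark}

A standard union bound shows that, for any number of seeds, inconsistency
requires the interesting vertices to be rare.

\begin{proposition}\label{prop:large}
For every admissible sequence, a.a.a.s.\ at most $Cn/\Delta^2$ vertices of
$U_1$ are missing from the first $\fu_1$ entries of $\Lml$. In particular,
$\Lml$ is consistent if $\fu_1\Delta^2=\omega(n)$.
\end{proposition}

\section{Inconsistency of $\Lml$ with Nuisance Blocks}\label{sec:neg}

Fix any $a\in(1/2,1)$. In both theorems of this section,
$n_1=\lfloor n^a\rfloor$.

\begin{theorem}\label{thm:last}
There are a constant $s_0>0$ and a sequence of four-block models such that,
whenever $n^a\log^4n\le m\le s_0n$, the sequence is admissible and a.a.a.s.
\begin{itemize}
\item[i.] the vertices of $U_1$ are the first $\fu_1$ entries of $\Lres$;
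\item[ii.] the vertices of $U_1$ are the last $\fu_1$ entries of $\Lml$.
\end{itemize}
\end{theorem}

The three nuisance blocks in this example have slightly different expected
degrees, and the interesting vertices are slightly more likely to attach to the
middle one. Maximum likelihood essentially sorts the nuisance vertices by
observed degree. With unequal block sizes, the fitted middle block contains
\emph{fewer} members of the true middle block than a random set of its size
would. The interesting vertices therefore appear to avoid the block that they
prefer. The example satisfies hypotheses i--iii of Theorem~6 of \citet{LLFP},
so hypothesis iv of that theorem cannot be dropped.

With more blocks, failure persists almost up to the bound in
Theorem~\ref{thm:safe}.

\begin{theorem}\label{thm:sharp}
For every $\delta>0$ and all sufficiently large $K$, there is a sequence of
$K$-block models such that, whenever $\fu/m\to r\in[(\pi+\delta)/K,\infty)$,
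the sequence is admissible and
\begin{itemize}
\item[i.] $\AP(\Lres)=1$ a.a.a.s.;
\item[ii.] $\AP(\Lml)\to0$ almost surely.
\end{itemize}
\end{theorem}

Let $r_K$ be the supremum of those $r$ such that $\Lml$ is consistent for every
admissible $K$-block sequence with $\limsup\fu/m<r$. The preceding theorems and
Remark~\ref{rem:map} give the following.

\begin{corollary}
We have $r_2=\infty$, $r_4<\infty$, $r_K\ge\sin(\pi/K)$ for all $K$, and
\[
\lim_{K\to\infty}K\,r_K=\pi .
\]
\end{corollary}

\subsection{The Models}\label{sec:models}

Both examples place a Gaussian classification problem inside the nuisance
blocks.

\begin{definition}
A \emph{codebook} consists of a finite set $\mathcal C\subset\R^q$, a
probability distribution $\nu$ on $\mathcal C$ with full support and mean zero,
and offsets $\theta_x\in\R$, $x\in\mathcal C$, with the following property. Let
\[
\dec(y)=\arg\max_{x\in\mathcal C}\,\{\langle y,x\rangle+\theta_x\},
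\]
with ties broken in a fixed way. If $X\sim\nu$ and $Z\sim N(0,I_q)$ are
independent, then $\hat X:=\dec(X+Z)$ also has law $\nu$.
\end{definition}

Fix a codebook and distinct nonzero functions $v_1,\dots,v_R:\mathcal C\to\R$
with $\e v_k(X)=0$. Put $\epsilon=(n_1\log n)^{-1/2}$. The model has $R$
\emph{rare} blocks $1,\dots,R$, each of size $n_1$. In one version it also has
$q$ \emph{anchor} blocks, indexed by the coordinates $\alpha$ of $\R^q$, each
of size $n_0=\lfloor n/(2q)\rfloor$. The remaining $n'$ vertices form
\emph{bulk} blocks, one for each codeword. Bulk block $\ell$ has codeword
$x_\ell$ and size $n'\nu(x_\ell)+O(1)$.

For rare $k$, set $x_k=0$. For bulk $k$, let $v_k$ be the zero function. Write
$v_k(\ell)=v_k(x_\ell)$ if $\ell$ is a bulk block, and $v_k(\ell)=0$ otherwise.
The two versions are as follows.
\begin{itemize}
\item \emph{The degree model} has $q=1$, no anchors, and
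\[
B_{k,\ell}=\frac{2(x_k+x_\ell)}{\sqrt n}+\epsilon\big(v_k(\ell)+v_\ell(k)\big).
\]
Here we assume $n^a\log^4n\le m\le n/2$.
\item \emph{The anchored model} has, for non-anchor blocks $k,\ell$ and anchor
blocks $\alpha,\alpha'$,
\[
B_{k,\ell}=\epsilon\big(v_k(\ell)+v_\ell(k)\big),\qquad
B_{\alpha,\ell}=\frac{2x_\ell(\alpha)}{\sqrt{n_0}},\qquad
B_{\alpha,\alpha'}=\one\{\alpha=\alpha'\}.
\]
Here we assume $\fu/m\to r\in(0,\infty)$.
\end{itemize}
In either model, the true and fitted labels of a typical bulk nonseed behave
like $(X,\hat X)$. For Theorem~\ref{thm:sharp} we build a codebook with four
classes, arranged on a circle, in which decoding nearly always advances the
class by a quarter turn. The rare blocks form a regular $R$-gon on the same
circle. The seeds report the position of a rare vertex correctly, while the
nonseeds report it turned through a right angle. The combined error is about
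$\arctan(\fu/m)$, and another rare block takes over label $1$ once this exceeds
$\pi/R$.

\section{Discussion and Future Work}\label{sec:disc}

Restricted focus was introduced to make graph matching tractable. Our results
give it a statistical justification as well: it evaluates each vertex against
labels that are known, whereas the full scheme treats fitted nuisance labels as
if they were known. The edges between nonseeds are not themselves at fault,
since $\Lcan$ uses them and has expected average precision tending to one in
all of our examples.

We have not determined $r_K$ for any fixed $K\ge3$, or whether $r_3$ is finite.
Our proofs need edge probabilities bounded away from $0$ and $1$. They concern
the exact maximizer, and an approximate graph matching algorithm may behave
differently. Finally, our examples are asymptotic worst cases. They show that
$\Lres$ can beat $\Lml$ without misspecification or parameter estimation, but
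we do not claim that they explain the experiment of \citet{LLFP} mentioned in
the introduction.

\appendix
\section{Proof Details}

By Definition~\ref{def:adm}(ii) and the Chernoff bound for sampling without
replacement, with probability $1-O(n^{-2})$ we have $m_k=(1+o(1))n_km/n$ and
$\fu_k=(1+o(1))n_k\fu/n$ for all $k$. We condition on such a seed set and on
the tie-breaking order. Every a.a.a.s.\ statement below comes from a summable
bound on failure probabilities. Indices $t\in[L]$ are read cyclically.

The function $\logit$ is bi-Lipschitz on $[c_0,1-c_0]$. For $y_1,\dots,y_L$ in
this interval, the terms $\log(1-y_t)$ in the Bernoulli Kullback--Leibler
divergence telescope, so
\begin{equation}\label{eq:KL}
\sum_t y_t(\logit y_t-\logit y_{t+1})
=\sum_t\operatorname{KL}(y_t\,\|\,y_{t+1})\asymp\sum_t(y_t-y_{t+1})^2 .
\end{equation}

For feasible $\phi$, draw an arc from $b(i)$ to $\phi(i)$ for each mislabeled
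$i$. Every block has equal in-degree and out-degree, so the arcs decompose into
simple cycles. Hence, if $\phi^{-1}(1)\ne V_1$, there is an \emph{error cycle}:
distinct blocks $k_1=1,k_2,\dots,k_L$ with $2\le L\le K$, and vertices
$i_t\in U_{k_t}$ with $\phi(i_t)=k_{t+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
By Hoeffding's inequality, a.a.a.s., for all $i\in U$ and all $k,k'$,
\[
\Big|\sum_{j\in S}(A_{i,j}-\e A_{i,j})(B_{k,b(j)}-B_{k',b(j)})\Big|
\le C\sqrt{m/n}\;d(k,k')\sqrt{\log n}.
\]
Suppose that a maximizer of $F_R$ has an error cycle, and put
$d_t=\sqrt{m/n}\,d(k_t,k_{t+1})$. Giving each $i_t$ its true label preserves
feasibility. By \eqref{eq:KL}, it increases $F_R$ by at least
\[
\sum_t\big(c\,d_t^2-Cd_t\sqrt{\log n}\big)\ge\frac c2\,d_1^2-C'\log n .
\]
Since $d_1\ge\Delta$, this is positive for large $n$, a contradiction.
\end{proof}

Proposition~\ref{prop:large} is immediate from the next lemma.

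\begin{lemma}\label{lem:crude}
In an admissible sequence, $\sum_{i\in U}d(b(i),\ph(i))^2\le Cn^2/m$ a.a.a.s.
\end{lemma}

\begin{proof}
For feasible $\phi$, let
$Q(\phi)=\sum_{\{i,j\}}(\Lambda_{b(i),b(j)}-\Lambda_{\phi(i),\phi(j)})^2$. The
log-likelihood ratio $F(b)-F(\phi)$ has mean at least $2Q(\phi)$, by Pinsker's
inequality. It is an affine function of the edges whose squared coefficients
sum to at most $CQ(\phi)$. Hoeffding's inequality gives
$\p(F(\phi)\ge F(b))\le e^{-cQ(\phi)}$, and a union bound over at most $K^n$
assignments gives $Q(\ph)\le Cn$. Now keep only the pairs in $U\times S$.
\end{proof}

\subsection{Cyclic Exchanges at the Maximizer}

We need to control the dependence between $\ph$ and a few rows of $A$. Once a
vertex has been given label $f$, its edges enter the likelihood only after
being added to those of the seeds in $S_f$, and these sums reveal little about
any one term.

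\begin{lemma}\label{lem:hide}
In an admissible sequence, fix distinct nonseeds $i_1,\dots,i_L$ and distinct
labels $f_1,\dots,f_L$, where $L\ge1$. Let $\psi$ be the first maximizer of $F$
among feasible assignments with $i_t\mapsto f_t$ for all $t$. Put
$J=U\setminus\{i_1,\dots,i_L\}$ and $Y_j=(A_{i_t,j})_{t\in[L]}$. There is a
$\sigma$-field $\mathcal F$ such that $\psi$ is $\mathcal F$-measurable, the
vectors $(Y_j)_{j\in J}$ are independent given $\mathcal F$, and with
probability $1-O(n^{-K-3})$,
\[
\left|\frac{\p(Y_j=y\mid\mathcal F)}{\p(Y_j=y)}-1\right|
\le C\max_t\sqrt{\frac{\log n}{m_{f_t}}}
\qquad\text{for all }j\in J,\ y\in\{0,1\}^L .
\]
\end{lemma}

\begin{proof}
For $j\in J$, let $T_{j,t}=A_{i_t,j}+\sum_{s\in S_{f_t}}A_{s,j}$. These sums
involve disjoint sets of edges. Let $\mathcal F$ be generated by the sums and
by all edges that occur in none of them. For an assignment $\phi$ with
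$i_t\mapsto f_t$, all edges in $T_{j,t}$ have the same coefficient
$B_{f_t,\phi(j)}$ in $F(\phi)$. Thus $\psi$ is $\mathcal F$-measurable.

Given $\mathcal F$, the variables $A_{i_t,j}$ are independent. With
$\lambda=\Lambda_{f_t,b(j)}$, Bayes' rule shows that conditioning multiplies
the odds of $A_{i_t,j}=1$ by
\[
\frac{T_{j,t}}{m_{f_t}+1-T_{j,t}}\cdot\frac{1-\lambda}{\lambda}.
\]
By Hoeffding's inequality, with the stated probability
$|T_{j,t}-\lambda m_{f_t}|\le C\sqrt{m_{f_t}\log n}$ for all $j,t$. Each factor
is then $1+O(\sqrt{\log n/m_{f_t}})$.
\end{proof}

We also use the following form of the convex distance inequality of
\citet{Talagrand}; see \citet[Section 4.2]{Ledoux}. Let $g$ be a function on a
finite product probability space, and let $\sigma>0$. Suppose that for each $y$
there are weights $w_j(y)\ge0$ with $\sum_jw_j(y)^2\le\sigma^2$ such that
$g(y)\le g(y')+\sum_jw_j(y)\one\{y_j\ne y'_j\}$ for all $y'$. Then
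\begin{equation}\label{eq:tal}
\p\big(|g-\operatorname{median}(g)|\ge s\big)\le4e^{-s^2/(4\sigma^2)}
\qquad\text{for all }s>0.
\end{equation}

Define
\[
\Sigma_i(f)=\sum_{j\ne i}\bar A_{i,j}B_{f,\ph(j)},\qquad
\Gamma(k,f)=\sum_{j\in V}\big(\Lambda_{k,b(j)}-\tfrac12\big)B_{f,\ph(j)} .
\]
Also put $\|B_f\|^2=\sum_\ell n_\ell B_{f,\ell}^2$ and
$\iota=\max_k\sqrt{\log n/m_k}=o(1)$. Note that $\Gamma$ is random, through
$\ph$.

\begin{lemma}\label{lem:cyclic}
In an admissible sequence, the following hold a.a.a.s.
\begin{itemize}
\item[(a)] For all $i\in U$ and $f\in[K]$,
\[
|\Sigma_i(f)-\Gamma(b(i),f)|\le C+C\|B_f\|\sqrt{n\log n/m_{\ph(i)}} .
\]
\item[(b)] Let $i_1,\dots,i_L$ be any nonseeds whose fitted labels
$f_t=\ph(i_t)$ are distinct. Put $k_t=b(i_t)$, and let $D$ be the $d$-diameter
of $\{k_1,\dots,k_L,f_1,\dots,f_L\}$. Then
\begin{equation}\label{eq:cyclic}
\sum_t\big[\Gamma(k_{t+1},f_t)-\Gamma(k_t,f_t)\big]
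\le C\big(\iota D^2+D\sqrt{\log n}+1\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
There are $O(n^K)$ choices of vertices $i_t$ and labels $f_t$. It suffices to
fix one choice and show that, outside an event of probability $O(n^{-K-3})$,
the claim holds if $\ph(i_t)=f_t$ for all $t$. In that case $\ph$ equals the
assignment $\psi$ of Lemma~\ref{lem:hide}, whose notation we use. Each
concentration bound below holds outside an event of that probability.

(a) Take $L=1$ and $i=i_1$. Given $\mathcal F$, the sum
$\sum_{j\in J}(A_{i,j}-\e A_{i,j})B_{f,\psi(j)}$ has independent terms. By
Lemma~\ref{lem:hide} and Cauchy--Schwarz, its conditional mean is at most
$C\|B_f\|\sqrt{n\log n/m_{f_1}}$ in absolute value. By Hoeffding's inequality,
it lies within $C\|B_f\|\sqrt{\log n}$ of that mean. The corresponding sum over
$S$ has fixed coefficients and is also $O(\|B_f\|\sqrt{\log n})$. The term
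$j=i$ of $\Gamma$ is $O(1)$.

(b) We may assume $D>0$. Let $I=\{i_1,\dots,i_L\}$, and let $\tau$ be the shift
$(\tau y)_t=y_{t+1}$ on $\R^L$. For $\ell\in[K]$ define
\[
p_\ell=(\Lambda_{k_t,\ell})_t,\qquad
\bar B_\ell=\frac1L\sum_tB_{f_t,\ell},\qquad
\beta_\ell=(B_{f_t,\ell}-\bar B_\ell)_t .
\]
The coordinates of $\tau p_\ell-p_\ell$ sum to zero, so the left side of
\eqref{eq:cyclic} equals
\begin{equation}\label{eq:lhs}
\sum_{j\in V}\langle\tau p_{b(j)}-p_{b(j)},\,\beta_{\ph(j)}\rangle .
\end{equation}
For every feasible $\phi$,
\begin{equation}\label{eq:norms}
\sum_{j\in V}|\beta_{\phi(j)}|^2\le KD^2,\qquad
\sum_{j\in V}|\tau p_{b(j)}-p_{b(j)}|^2\le KD^2 .
\end{equation}

\emph{Step 1: optimality.}
Put $N_j=\sum_t\bar A_{i_t,j}$, and let $F_0(\phi)$ be the part of $F(\phi)$
from pairs that do not meet $I$. For an array $y=(y_j)_{j\in J}$ of vectors in
$\{0,1\}^L$, define
\[
g(y)=\max_\phi\Big\{F_0(\phi)+\sum_{j\in J}N_j\bar B_{\phi(j)}
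+\sum_{j\in J}\langle y_j,\beta_{\phi(j)}\rangle\Big\},
\]
where $\phi$ ranges over the feasible assignments with $i_t\mapsto f_t$. The
maximum in $g(Y)$ is attained at $\psi$. Giving label $f_t$ to $i_{t+1}$
instead of $i_t$ leaves the same choices on $J$. It replaces $Y_j$ by
$\tau Y_j$ and does not change $N_j$. Defining $Y_j$ for $j\in S$ in the same
way, we see that if $\ph=\psi$, then
\begin{equation}\label{eq:opt}
g(\tau Y)-g(Y)+\sum_{j\in S}\langle\tau Y_j-Y_j,\beta_{b(j)}\rangle\le C .
\end{equation}
The constant accounts for the pairs inside $I$.

\emph{Step 2: a coupling.}
The laws of $Y_j$ and $\tau Y_j$ give the same mass to each set of vectors with
a given coordinate sum. Couple them maximally on each such set. Using fresh
randomness for each $j\in J$, this produces from $Y_j$ a vector $Y'_j$ that has
the law of $\tau Y_j$, has the same coordinate sum as $Y_j$, and satisfies
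\begin{equation}\label{eq:tv}
\p(Y'_j\ne Y_j)=d_{\mathrm{TV}}(Y_j,\tau Y_j)
\le\sqrt K\,|\tau p_{b(j)}-p_{b(j)}| .
\end{equation}
Condition on $(N_j)_{j\in J}$ and on the edges that do not meet $I$. Then $g$
is a fixed function, and the arrays $\tau Y$ and $Y'$ have the same product law
over $j$. If $\phi$ attains $g(y)$, the weights
$w_j(y)=\sqrt K|\beta_{\phi(j)}|$ satisfy the hypothesis of \eqref{eq:tal} with
$\sigma=KD$. So $g(\tau Y)$ and $g(Y')$ concentrate around the same median, and
\begin{equation}\label{eq:conv}
g(\tau Y)-g(Y)\ge g(Y')-g(Y)-CD\sqrt{\log n}
\ge\sum_{j\in J}\langle Y'_j-Y_j,\beta_{\psi(j)}\rangle-CD\sqrt{\log n}.
\end{equation}
The second inequality uses $\psi$ as a candidate in $g(Y')$.

\emph{Step 3: evaluating the sums.}
Now condition on $\mathcal F$ instead, so that $\psi$ is fixed. Each $Y'_j$ is
generated from $Y_j$ by a fixed kernel. By Lemma~\ref{lem:hide}, the pairs
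$(Y_j,Y'_j)$ are therefore conditionally independent, and each has density
$1+O(\iota)$ with respect to its unconditional law. Since $Y'_j-Y_j$ vanishes
outside the event in \eqref{eq:tv},
\[
\e[Y'_j-Y_j\mid\mathcal F]
=\tau p_{b(j)}-p_{b(j)}+O\big(\iota\,|\tau p_{b(j)}-p_{b(j)}|\big).
\]
Hoeffding's inequality, Cauchy--Schwarz and \eqref{eq:norms} give
\[
\sum_{j\in J}\langle Y'_j-Y_j,\beta_{\psi(j)}\rangle
\ge\sum_{j\in J}\langle\tau p_{b(j)}-p_{b(j)},\beta_{\psi(j)}\rangle
-C\iota D^2-CD\sqrt{\log n}.
\]
By Hoeffding's inequality again, the sum over $S$ in \eqref{eq:opt} is within
$CD\sqrt{\log n}$ of its mean, which is the part of \eqref{eq:lhs} with
$j\in S$. The part with $j\in I$ is $O(1)$. Combining these bounds with
\eqref{eq:opt} and \eqref{eq:conv} proves \eqref{eq:cyclic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Eventually $m>n/2$, so $m_k\asymp n_k$. Also $n_*:=\min_kn_k=\omega(\sqrt n)$.
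Fix an outcome for which the conclusions of Lemmas~\ref{lem:crude}
and~\ref{lem:cyclic} hold for all large $n$, and suppose that $\ph$ has an
error cycle for infinitely many $n$. Pass to a subsequence along which $L$ and
$k_1,\dots,k_L$ are constant and $\Lambda$ converges. Write $\ell\sim\ell'$ if
rows $\ell$ and $\ell'$ of the limit are equal. If $\ell\not\sim\ell'$, then
$d(\ell,\ell')^2\ge cn_*$. By Lemma~\ref{lem:crude}, the number of vertices $j$
with $\ph(j)\not\sim b(j)$ is $O(n/n_*)=o(n_*)$.

Use the notation of the preceding proof with $f_t=k_{t+1}$, and put
$e_\ell=\langle\tau p_\ell-p_\ell,\beta_\ell\rangle$. This is the quantity
\eqref{eq:KL} for $y=p_\ell$. On vectors with coordinate sum zero, the
eigenvalues of the orthogonal map $\tau$ are the $L$th roots of unity other
than $1$. This gives the discrete Wirtinger inequality
\begin{equation}\label{eq:wirt}
|\tau\beta_\ell-\beta_\ell|\ge2\sin(\pi/L)\,|\beta_\ell| .
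\end{equation}
Consequently
\begin{equation}\label{eq:e}
e_\ell\asymp|\tau p_\ell-p_\ell|^2\asymp|\beta_\ell|^2,
\qquad \sum_\ell n_\ell e_\ell\asymp D^2 .
\end{equation}

We claim that for $\ell\sim\ell'$,
\begin{equation}\label{eq:claim}
\langle\tau p_\ell-p_\ell,\beta_{\ell'}\rangle
\ge-\frac{1+o(1)}{\sin(\pi/L)}\sqrt{e_\ell e_{\ell'}} .
\end{equation}
The vectors $p_\ell$ and $p_{\ell'}$ have the same limit. If that limit is not
a constant vector, the left side tends to $\lim e_\ell>0$. If it is
$(\lambda,\dots,\lambda)$, Taylor expansion of the divergence and of $\logit$
gives
\[
|\tau p_\ell-p_\ell|^2=(2+o(1))\,\lambda(1-\lambda)\,e_\ell,\qquad
|\tau\beta_{\ell'}-\beta_{\ell'}|^2
=\frac{2+o(1)}{\lambda(1-\lambda)}\,e_{\ell'} .
\]
Then \eqref{eq:claim} follows from Cauchy--Schwarz and \eqref{eq:wirt}.

We now bound \eqref{eq:lhs} from below. The seeds contribute
$\sum_\ell m_\ell e_\ell$. By \eqref{eq:e}, the nonseeds with
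$\ph(j)\not\sim b(j)$ contribute $o(n_*)\max_\ell e_\ell=o(D^2)$. For the other
nonseeds we use \eqref{eq:claim}, together with
\[
\sum_{j\in U}\sqrt{e_{b(j)}e_{\ph(j)}}
\le\sum_{j\in U}\frac{e_{b(j)}+e_{\ph(j)}}2=\sum_\ell\fu_\ell e_\ell ,
\]
where the equality holds because $\ph$ is feasible. Since
$\sin(\pi/L)\ge\sin(\pi/K)$, the sum \eqref{eq:lhs} is at least
\[
\sum_\ell\Big(m_\ell-\frac{(1+o(1))\,\fu_\ell}{\sin(\pi/K)}\Big)e_\ell-o(D^2)
\ \ge\ cD^2 .
\]
But $D^2\ge\Delta^2=\omega(\log n)$, so \eqref{eq:cyclic} bounds the same sum
above by $o(D^2)$. This is a contradiction.
\end{proof}

\subsection{The Maximizer in the Two Models}

Consider either model of Section~\ref{sec:models}. We have
\[
\epsilon^2n_1\to0,\qquad \epsilon^3\sqrt n\to0,\qquad
\epsilon^2m=\omega(\log n),\qquad
4\Lambda_{k,\ell}-2=B_{k,\ell}+O(|B_{k,\ell}|^3).
\]
Hence, for each non-anchor block $k$ and each feasible $\phi$,
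\begin{equation}\label{eq:rows}
\begin{gathered}
\text{the vectors }(B_{k,\phi(j)})_{j\in V}\text{ and }
(4\Lambda_{k,\phi(j)}-2)_{j\in V}\\
\text{are within Euclidean distance }O(1)\text{ of }
\big(\epsilon v_k(\phi(j))\big)_{j\in V}.
\end{gathered}
\end{equation}
So all distances between non-anchor blocks are $O(\epsilon\sqrt n)$, and
$d(1,k)\asymp\epsilon\sqrt n$ for non-anchor $k\ne1$. An anchor block is at
distance at least $c\sqrt n$ from every other block. Both models are therefore
admissible, and part~i of Theorems~\ref{thm:last} and~\ref{thm:sharp} will
follow from Theorem~\ref{thm:res}.

For non-anchor blocks $k,f$, define
\[
\gamma(k,f)=\frac mn\,\e[v_k(X)v_f(X)]+\frac{\fu}n\,\e[v_k(X)v_f(\hat X)] .
\]
This is zero unless both blocks are rare.

\begin{lemma}\label{lem:transfer}
In either model, $\ph$ labels every anchor vertex correctly a.a.a.s. Almost
surely, for all non-anchor blocks $k,f$,
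\begin{equation}\label{eq:gamma}
\Gamma(k,f)=\tfrac14\epsilon^2n'\big(\gamma(k,f)+o(1)\big).
\end{equation}
Moreover, uniformly over non-anchor nonseeds $i_1,\dots,i_L$ with true labels
$k_t$ and distinct fitted labels $f_t$,
\begin{equation}\label{eq:cm}
\sum_t\big[\gamma(k_{t+1},f_t)-\gamma(k_t,f_t)\big]\le o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the anchors.}
In the anchored model $m\asymp n$. By Lemma~\ref{lem:crude}, only $O(1)$
mislabeled vertices have an anchor block as their true or fitted label. Permute
the labels of these vertices so that all anchor vertices are labeled correctly.
By Hoeffding's inequality, uniformly in $i$ and $\alpha$,
\[
\sum_{j\in V_\alpha\setminus\{i\}}\bar A_{i,j}
=n_0\big(\Lambda_{\alpha,\alpha}-\tfrac12\big)\one\{i\in V_\alpha\}+o(n).
\]
All entries of $B$ other than the $B_{\alpha,\alpha}=1$ are $o(1)$. So the
permutation increases $F$ by $n_0(\Lambda_{\alpha,\alpha}-\frac12)\ge cn$ for
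each corrected anchor vertex, up to a total error $o(n)$. By the optimality of
$\ph$, no anchor vertex needed correction.

\emph{Step 2: Gaussian features.}
Let $U'$ be the set of non-anchor nonseeds, so that $|U'|\asymp n$. For
$j\in U'$ define
\[
W_j=\frac2{\sqrt n}\sum_{i\ne j}\bar A_{i,j}
\qquad\text{or}\qquad
W_j=\Big(\frac2{\sqrt{n_0}}\sum_{i\in V_\alpha}\bar A_{i,j}\Big)_\alpha
\]
in the degree model and the anchored model, respectively. In both cases $W_j$
has mean $x_{b(j)}+o(1)$ and covariance $I_q+o(1)$. In the degree model this
uses $\e X=0$, $\e v_k(X)=0$ and $\epsilon n_1=o(\sqrt n)$. We need two facts.
\begin{itemize}
\item[(F1)] Almost surely, the empirical law of $(x_{b(j)},W_j)_{j\in U'}$
converges weakly to the law of $(X,X+Z)$.
\item[(F2)] A.a.a.s., $\sum_{j\in J}|W_j|\le C\sqrt{n|J|}$ for all
$J\subset U'$.
\end{itemize}
For (F1), consider the empirical average of a bounded Lipschitz function. Its
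expectation converges by the central limit theorem. One edge changes it by
$O(n^{-3/2})$, so by the bounded differences inequality a deviation of size $s$
has probability at most $2e^{-cns^2}$. For (F2), each coordinate of
$\sum_{j\in J}W_j$ has mean $O(|J|)$ and is an affine function of the edges
whose squared coefficients sum to $O(|J|)$. Apply Hoeffding's inequality with a
union bound over all subsets, and then split $J$ according to the sign of that
coordinate of $W_j$.

\emph{Step 3: reduction to a linear assignment.}
Write $\theta_\ell=\theta_{x_\ell}$ for bulk $\ell$ and $\theta_\ell=0$ for
rare $\ell$, and put
\[
H(\phi)=\sum_{j\in U'}\big(\langle W_j,x_{\phi(j)}\rangle+\theta_{\phi(j)}\big).
\]
Over feasible $\phi$ that are correct on the anchors, $F(\phi)-H(\phi)$ equals
a constant plus
\[
\epsilon\sum_{\{i,j\}}\bar A_{i,j}
\big(v_{\phi(i)}(\phi(j))+v_{\phi(j)}(\phi(i))\big),
\]
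where the sum is over pairs of non-anchor vertices. The squared coefficients
here sum to $O(\epsilon^2n_1n)$, and $\sum(\e\bar A_{i,j})^2=O(n)$ over these
pairs. Bound the mean by Cauchy--Schwarz, and the fluctuation by Hoeffding's
inequality with a union bound over $K^n$ assignments. This shows that
a.a.a.s.\ the display is $O(\epsilon\sqrt{n_1}\,n)=o(n)$, uniformly in $\phi$.
So $\ph$ maximizes $H$ over these assignments up to $o(n)$.

\emph{Step 4: the fitted bulk labels.}
For $j\in U'$, let $\phi_0(j)$ be the bulk block with codeword $\dec(W_j)$. The
decoder is continuous almost everywhere and $\hat X\sim\nu$. By (F1), $\phi_0$
can thus be made feasible by changing $o(n)$ labels, and by (F2) this changes
$H$ by $o(n)$. Hence $H(\phi_0)-H(\ph)\le o(n)$.

In this difference, the $o(n)$ vertices with a rare fitted label contribute
$o(n)$, by (F2). Every other vertex contributes a nonnegative amount. If
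$\ph(j)\ne\phi_0(j)$, that amount is at least the gap between the two largest
decoder scores at $W_j$. The gap is a continuous function that is positive
almost everywhere. By (F1), the limiting fraction of vertices with gap at most
$s$ tends to zero with $s$. It follows that $\ph=\phi_0$ on all but $o(n)$
vertices of $U'$. The empirical law of the true and fitted codewords of the
bulk nonseeds therefore converges to the law of $(X,\hat X)$.

Finally, \eqref{eq:rows} gives
$4\Gamma(k,f)=\epsilon^2\sum_jv_k(b(j))v_f(\ph(j))+O(\epsilon\sqrt n)$.
Splitting the sum into seeds and nonseeds proves \eqref{eq:gamma}. Then
\eqref{eq:cm} follows from \eqref{eq:cyclic}, because $D=O(\epsilon\sqrt n)$
and $\epsilon^2n=\omega(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
For a small constant $\kappa>0$, let $X$ take the values
$-2\kappa,-\kappa,5\kappa$ with probabilities $\frac12,\frac14,\frac14$. Then
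$\e X=0$. Let $t_1<t_2$ be the quantiles of $X+Z$ of orders $\frac12$ and
$\frac34$. Choose the offsets so that the scores of consecutive codewords tie
at $t_1$ and $t_2$. The decoder returns the three codewords on the three
resulting intervals, so this is a codebook.

Let $\Phi$ be the standard normal distribution function, and put
$t_*=\Phi^{-1}(3/4)>0$. Since $\e X=0$, the distribution function of $X+Z$ is
$\Phi+O(\kappa^2)$. Hence $t_1=O(\kappa^2)$, $t_2=t_*+O(\kappa^2)$, and
\[
\p(\hat X=-\kappa\mid X=-\kappa)=\Phi(t_2+\kappa)-\Phi(t_1+\kappa)
=\tfrac14-\kappa\big(\Phi'(0)-\Phi'(t_*)\big)+O(\kappa^2).
\]
Fix $\kappa$ so that this is less than $\frac14$. Use the degree model with
$R=1$ and $v_1(x)=\one\{x=-\kappa\}-\frac14$. Then
$\e[v_1(X)v_1(\hat X)]<0$. So there are $s_0\in(0,\frac12)$ and $c_1>0$ such
that $\gamma(1,1)\le-c_1$ whenever $m\le s_0n$. All other values of $\gamma$
are zero.

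Suppose that some $i_1\in U_1$ has fitted label $1$. Since $\fu>2\fu_1$, there
is a nonseed $i_2$ whose true and fitted labels are both bulk. For this pair
the left side of \eqref{eq:cm} is $-\gamma(1,1)\ge c_1$, which is impossible
for large $n$. So a.a.a.s.\ no vertex of $U_1$ has fitted label $1$, and all of
$U_1$ is ranked by $\xi$.

Let $i,j$ be nonseeds with $\ph(i)=\ell\ne1$ and $\ph(j)=1$. Then
\[
F(\ph_{i\leftrightarrow j})-F(\ph)
=\Sigma_i(1)-\Sigma_i(\ell)+\Sigma_j(\ell)-\Sigma_j(1)+O(1).
\]
Apply Lemma~\ref{lem:cyclic}(a) to the first three terms. By \eqref{eq:rows},
$\|B_1\|=O(\epsilon\sqrt n)$ and $\|B_\ell\|=O(1)$. Also $m_\ell\asymp m$ and
$m_1\asymp n_1m/n$. The total error is
\[
O\Big(\epsilon n\sqrt{\frac{\log n}{m}}+n\sqrt{\frac{\log n}{n_1m}}\Big)
=\epsilon^2n\cdot O\Big(\sqrt{\frac{n_1\log^3n}{m}}\Big)=o(\epsilon^2n).
\]
Use \eqref{eq:gamma} and average over $j$. Uniformly in $i$,
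\[
\log\xi(i)=\tfrac14\epsilon^2n'\big(\gamma(b(i),1)+o(1)\big)
-\frac1{\fu_1}\sum_{j\in U:\,\ph(j)=1}\Sigma_j(1).
\]
The last term does not depend on $i$. We have $\gamma(b(i),1)\le-c_1$ for
$i\in U_1$, and $\gamma(b(i),1)=0$ otherwise. So the vertices of $U_1$ have the
smallest values of $\xi$ and are listed last.
\end{proof}

\subsection{A Codebook That Decodes to the Wrong Class}

The next construction is of Neyman--Scott type. A small bias, caused by
maximizing over a nuisance coordinate, accumulates over many such coordinates.

\begin{lemma}\label{lem:code}
For every $\delta'>0$ there are a codebook and a map $\chi:\mathcal C\to\Z_4$
such that $\chi(X)$ is uniform, $\chi(\hat X)-\chi(X)$ is independent of $X$,
and
\[
\p\big(\chi(\hat X)=\chi(X)+1\big)\ge1-\delta' .
\]
\end{lemma}

\begin{proof}
Let $\rho_z=100+z$ for $z=0,1,2,3$. For $z=0,1,2$, let $P_z\subset\R^2$ be the
six points of modulus $\rho_z$ with arguments in $\pi/6+(\pi/3)\Z$. Let $P_3$
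be the three points of modulus $\rho_3$ with arguments in $(2\pi/3)\Z$. Each
$P_z$ is an orbit of the symmetry group of the triangle $P_3$. A uniform point
$X_z$ of $P_z$ has mean zero and covariance $\frac12\rho_z^2I_2$. From now on,
subscripts $z$ are read in $\Z_4$.

Put $h_z(y)=\max_{x\in P_z}\langle y,x\rangle$ and $w_z=\e h_z(Z_0)$, where
$Z_0\sim N(0,I_2)$ is independent of the $X_z$. By Cauchy's perimeter formula,
$w_z$ is a fixed multiple of the perimeter of the convex hull of $P_z$. The
perimeters are $600$, $606$, $612$ and $309\sqrt3<600$, so
\begin{equation}\label{eq:order}
w_3<w_0<w_1<w_2 .
\end{equation}
The function $x\mapsto\e h_z(x+Z_0)$ is smooth. By homogeneity,
$\e h_z(\sqrt s\,Z_0)=\sqrt s\,w_z$, so the heat equation shows that its
Laplacian at $0$ is $w_z$. Taylor's theorem gives
$\e h_{z'}(\kappa X_z+Z_0)=w_{z'}(1+\kappa^2\rho_z^2/4)+O(\kappa^3)$. For
$u\in\Z_4$, therefore,
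\[
\Psi(u):=\sum_z\e h_{z-u}(\kappa X_z+Z_0)
=\sum_zw_z+\frac{\kappa^2}4\sum_z\rho_z^2\,w_{z-u}+O(\kappa^3).
\]
By \eqref{eq:order} and the rearrangement inequality,
$\sum_z\rho_z^2w_{z-u}$ has its unique maximum at $u=1$. Fix $\kappa>0$ small
enough that the same is true of $\Psi$.

For an integer $N$, let the codewords of class $u$ be all arrays
$(x_{z,t})_{z\in\Z_4,\,t\in[N]}\in\R^{8N}$ with $x_{z,t}\in\kappa P_{z-u}$. The
four classes are disjoint. Let $\mathcal C$ be their union, let $\chi$ give the
class, let $\nu$ be uniform, and let all offsets be zero. Consider the group
generated by the symmetries of the triangle, acting separately on each
$x_{z,t}$, and by the cyclic shift of $z$. It acts orthogonally, it is
transitive on $\mathcal C$, and each of its elements adds a constant to $\chi$.
It commutes with $\dec$ outside a null set. Hence $\hat X$ is uniform, so we
have a codebook, and the law of $\chi(\hat X)-\chi(X)$ given $X$ does not
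depend on $X$.

Given $\chi(X)=0$, the best score among codewords of class $u$ is
$\kappa\sum_t\sum_zh_{z-u}((X+Z)_{z,t})$. This is a sum of $N$ independent,
identically distributed terms with mean $\kappa\Psi(u)$. By the law of large
numbers, class $1$ wins with probability tending to one as $N\to\infty$. Fix
$N$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\mathrm i=\sqrt{-1}$. By Lemma~\ref{lem:code}, fix a codebook for which
$\zeta=\e\,\mathrm i^{\chi(\hat X)-\chi(X)}$ has
$\operatorname{Im}\zeta>\pi/(\pi+\delta)$. It does not depend on $K$. Use the
anchored model with $R=K-|\mathcal C|-q$ and
\[
v_k(x)=\sqrt2\cos\Big(\frac{\pi\chi(x)}2-\frac{2\pi k}R\Big),\qquad k\in[R].
\]
These functions are distinct, nonzero and centered. Since $\chi(X)$ is uniform
and independent of $\chi(\hat X)-\chi(X)$, the product formula for cosines
gives, for rare $k,f$,
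\[
\gamma(k,f)\to\gamma_\infty(k,f)
=\operatorname{Re}\Big[\frac{1+r\zeta}{1+r}\,e^{-2\pi\mathrm i(f-k)/R}\Big]
=\frac{|1+r\zeta|}{1+r}\cos\Big(\frac{2\pi(f-k)}R-\vartheta\Big),
\]
where $\vartheta=\arg(1+r\zeta)\in(0,\pi)$. The angle $\vartheta$ increases
with $r$. At $r=(\pi+\delta)/K$ we have
$R\vartheta\to(\pi+\delta)\operatorname{Im}\zeta>\pi$ as $K\to\infty$. So for
all large $K$, $\vartheta>\pi/R$ for every $r\ge(\pi+\delta)/K$. Fix such $K$
and $r$. Then
\[
\cos(2\pi/R-\vartheta)-\cos\vartheta=2\sin(\pi/R)\sin(\vartheta-\pi/R)>0 .
\]
Thus $\gamma_*:=\max_{f\in[R]}\gamma_\infty(1,f)$ exceeds $\gamma_\infty(1,1)$.
It is also positive, because $\sum_{f\in[R]}\gamma_\infty(1,f)=0$.

Merge the bulk labels into one label $0$, with $\gamma_\infty=0$ in row and
column $0$. For $k,f\in\{0,\dots,R\}$, let $M_{k,f}$ be the number of nonseeds
with true label $k$ and fitted label $f$. By Lemma~\ref{lem:transfer}, for
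large $n$, row $k$ and column $k$ of $M$ both sum to $\fu_k$ for each rare $k$.

There are only finitely many label patterns in \eqref{eq:cm}. So for large $n$,
whenever the entries $M_{k_t,f_t}$ are positive and the $f_t$ are distinct,
\[
\sum_t\big[\gamma_\infty(k_{t+1},f_t)-\gamma_\infty(k_t,f_t)\big]\le0 .
\]
Let $M'$ be any nonnegative matrix with the same row and column sums as $M$.
Then $M'-M$ is a nonnegative combination of simple alternating cycles, each of
which subtracts from positive entries $(k_t,f_t)$ of $M$ and adds to the
entries $(k_{t+1},f_t)$. It follows that
$\langle M,\gamma_\infty\rangle\ge\langle M',\gamma_\infty\rangle$.

All rare blocks have $\fu_k=(1+o(1))\fu_1$. Choose $M'$ by placing
$\min_{k\in[R]}\fu_k$ in each entry of a cyclic diagonal on which
$\gamma_\infty=\gamma_*$, and completing the row and column sums arbitrarily.
Then
\[
R\fu_1\gamma_*-o(\fu_1)\le\langle M,\gamma_\infty\rangle
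\le\gamma_*\sum_{k=1}^R\fu_k-M_{1,1}\big(\gamma_*-\gamma_\infty(1,1)\big).
\]
Hence $M_{1,1}=o(\fu_1)$ almost surely. Only $o(\fu_1)$ of the first $\fu_1$
entries of $\Lml$ belong to $U_1$, and so $\AP(\Lml)\to0$.
\end{proof}

\end{document}
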